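\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cJ{\mathcal J}
\def\cV{\mathcal V}
\def\hT{\widehat T}
\def\hf{\widehat f}
\def\hm{\widehat m}

\begin{document}
\title{Worst-Case Tensor Completion Below $n^{k/2}$ Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial-time methods for completing an arbitrary incoherent tensor of order $k$, side length $n$ and rank at least two use about $n^{k/2}$ random entries, and this is commonly regarded as a computational barrier. We break it for two basic classes of symmetric tensors of constant rank $r$, with noiseless entries and no genericity assumption on the factors. First, for every even $k\ge4$, any incoherent and well-conditioned tensor $\sum_\ell\sigma_\ell u_\ell^{\otimes k}$ with positive weights can be recovered exactly in polynomial time from $o(n^{3/2})$ entries. The factors need not be orthogonal. At order four the exponent drops from $2$ to $10/7$. Second, for orthogonal factors, any order and weights of any sign, the exponent is at most $\max\{2,\lfloor\log_2(r+1)\rfloor\}$. Both algorithms learn the magnitudes of the factors from squared entries and their signs by linear algebra over $\F_2$. We also show that approximating all incoherent sums of two even powers from $n^{5/4-\delta}$ entries would solve sparse parity learning with low noise.
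\end{abstract}

\section{Introduction}

Symmetric low-rank tensors arise as the moments of latent variable models \cite{AGHKT14}, and in high order it is rarely possible to observe more than a small part of them. A tensor of order $k$, side length $n$ and constant rank has only $O(n)$ parameters. How many of its entries must an efficient algorithm see?

Jain and Oh \cite{JO14} studied this question for symmetric tensors with orthogonal, incoherent factors. They gave a bound of $\widetilde O(n^{3/2})$ entries at order three and stated the extension $\widetilde O(n^{k/2})$ at order $k$. They asked how the rank and the order interact in the true threshold, and whether orthogonality can be dropped. Many algorithms have since reached the exponent $k/2$. To our knowledge, none has improved it for all tensors in their class, at any rank $r\ge2$ and any order.

Jain and Oh also observed that completing a rank-one sign tensor amounts to solving linear equations over $\F_2$. Gaussian elimination needs far fewer than $n^{k/2}$ equations, but this has been viewed as a peculiarity of rank one \cite{LMSZ26}. We show that it extends to every constant rank, with a sample exponent that stays bounded as the order grows.

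\noindent{\bf Problem formulation.}
The unknown tensor is
\begin{equation}\label{eq:model}
T=\sum_{\ell=1}^r\sigma_\ell\,u_\ell^{\otimes k},\qquad u_\ell\in\R^n,\quad \|u_\ell\|=1,\quad \|u_\ell\|_\infty\le\frac{\mu}{\sqrt n},\quad \frac1\kappa\le|\sigma_\ell|\le1 .
\end{equation}
We call $T$ {\em well-conditioned} if every nonzero singular value of its $n\times n^{k-1}$ unfolding is at least $1/\kappa$. This is automatic for orthonormal factors. After enlarging $\kappa$, it also holds whenever the least singular value of $[u_1,\dots,u_r]$ is bounded below.

The sampling model is that of \cite{JO14}: each entry with $i_1\le\dots\le i_k$ is revealed, without noise, independently with probability $p$. So about $pn^k/k!$ numbers are observed. The tensor is arbitrary, and is fixed before the sample is drawn. The parameters $k,r,\mu,\kappa$ are constants known to the algorithm. We count real arithmetic operations and treat the singular value decomposition as a polynomial-time primitive.

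\noindent{\bf Notations.}
Put $x_\ell=\sqrt n\,u_\ell$ and $f=n^{k/2}T$, so that
\[
f(i_1,\dots,i_k)=\sum_\ell\sigma_\ell\,x_\ell(i_1)\cdots x_\ell(i_k),\qquad |f|\le B:=r\mu^k .
\]
The {\em row} of an index $i$ is $x(i)=(x_1(i),\dots,x_r(i))$. For a multi-index $\alpha$ we write $x^\alpha(i)=\prod_\ell x_\ell(i)^{\alpha_\ell}$. Products and absolute values of vectors are coordinatewise. We write $\E_A$ for the average over $A$, and $\|g\|_2$ for the root mean square of a function $g$. Thus $\|x_\ell\|_2=1$ and $\|\hf-f\|_2=\|\hT-T\|_F$. Asymptotic notation refers to $n\to\infty$ and is uniform in $T$. ``With high probability'' means with probability $1-o(1)$.

\subsection{Algorithm}\label{sec:algo}

We convert the observations into independent uniform tuples in $[n]^k$, each labelled with its value of $f$ (Section~\ref{sec:proofmain}), and divide them into {\em batches}.

At a bounded number of places the algorithm {\em guesses} one of polylogarithmically many possibilities. This means that it tries them all and abandons any branch on which a step is undefined. It then clips the resulting candidates to $[-B,B]$ and keeps the one with the least squared error on a fresh batch. By Hoeffding's inequality this candidate is within $o(1)$ of the best, so it suffices to analyze one good branch.

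Algorithm~\ref{algo} treats even order and positive weights. Appendix~\ref{app:even} gives its thresholds.

\begin{algorithm}[ht]
\caption{Completion of a sum of even powers}\label{algo}
\begin{algorithmic}[1]
\STATE Estimate the magnitudes $|x(i)|$ from the matrix of two-index averages of $f^2$.
\FORALL{$\ell_0=1,\dots,r$}
\STATE Find a set $A$ of $\Omega(n)$ indices whose rows have magnitudes near one vector $m$, with $m_{\ell_0}\ge1/2$, and whose signs are spread evenly over a coset. Put $w=\sum_\ell\sigma_\ell m_\ell^k$, with the weights guessed.
\STATE Keep the indices of $A$ whose entries come close to $w$ at the expected frequency.
\STATE Scan a batch. If an entry is larger than the estimated magnitudes permit, and none of its indices has been deleted, delete all of them.
\STATE Subsample the remaining indices. For each entry on this subset that is at least about $w$, write the equation $\varphi(i_1)+\dots+\varphi(i_k)=0$ over $\F_2$. Use the solutions to group indices with equal signs.
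\STATE Average $k-2$ modes of $f$ over one group, and estimate $x_{\ell_0}$ from the resulting matrix.
\ENDFOR
\STATE Assemble $\hT$ and refine it by the iteration \eqref{eq:iter}.
\end{algorithmic}
\end{algorithm}

The main difficulty is that one false equation can ruin Gaussian elimination, while the estimated magnitudes are correct only for most indices. Steps 4 and 5 do not find all the wrong indices. Instead, Step 4 ensures that a tuple with {\em one} wrong index still gives a valid equation. Step 5 makes wrong indices so rare that no tuple used in Step 6 contains {\em two}.

For orthogonal factors with arbitrary weights, we replace Steps 1--8 by a different initialization. It rounds the tensor to an integer tensor on each of boundedly many blocks, and learns the integers one binary digit at a time.

\subsection{Main Results}

\begin{thm}[Sums of even powers]\label{thm:even}
Let $k\ge4$ be even, and let $T$ satisfy \eqref{eq:model} with all $\sigma_\ell>0$. Suppose that
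\[
p\,n^k\;\ge\; n^{\frac32-\frac1{4k-2}}\,(\log n)^3 .
\]
Then there is an algorithm for which the following hold with high probability.
\begin{itemize}
\item[(a)] In time $n^{O(k)}$ it outputs $\hT$ with $\|\hT-T\|_F=o(1)$.
\item[(b)] If $T$ is well-conditioned, then for every $\varepsilon\in(0,1)$ it outputs, from the same entries, a tensor $\hT$ with $\|\hT-T\|_F\le\varepsilon$ in time $n^{O(k)}\log(2/\varepsilon)$.
\end{itemize}
\end{thm}

The exponent is $10/7$ in place of $2$ at order four, and $16/11$ in place of $3$ at order six. It is below $3/2$ at every even order and every constant rank. Only the weights are required to be positive. The factors may have entries of both signs and mean zero, and they may be discrete or satisfy any algebraic relations.

\begin{thm}[Orthogonal tensors]\label{thm:orth}
Let $k\ge3$, and let $T$ satisfy \eqref{eq:model} with orthonormal $u_1,\dots,u_r$ and weights of any sign. Suppose that
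\[
p\,n^k\;\ge\; n^{t}(\log n)^3,\qquad t=\max\{2,\lfloor\log_2(r+1)\rfloor\}.
\]
Then there is an algorithm that, with high probability, achieves the conclusion of Theorem~\ref{thm:even}(b).
\end{thm}

This is the class of \cite{JO14}, and the bound improves on $n^{k/2}$ whenever $k>2t$. For example, $\widetilde O(n^2)$ entries suffice up to rank $6$, and $\widetilde O(n^3)$ up to rank $14$, at every order.

Both theorems concern the exponent of $n$. The constants grow very fast with $r$, and we do not claim that the algorithms are practical. Neither theorem improves the bound at order three.

\subsection{Related Work}

{\em Polynomial-time completion}: After \cite{JO14}, bounds of order $n^{k/2}$, often for $k=3$ and up to logarithms, were obtained by sum-of-squares \cite{BM16,PS17}, spectral methods \cite{MS18,SZ24} and nonconvex optimization \cite{XY19,CLPC19,LM20}. Many of these results allow growing rank, non-symmetric tensors or noise, which ours do not. Without computational limits, $(1+o(1))n\log n$ entries determine a generic tensor of constant rank \cite{HT24}.

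{\em Results below $n^{k/2}$}: Noiseless rank-one tensors can be completed by solving linear systems over $\R$ and $\F_2$ \cite{SZ24,GL24}. In higher rank, nearly linear sample sizes are known under non-uniform sampling \cite{LMSZ26}, and when one is given a vector correlated with every factor \cite{YX20}. The latter work, by Yu and Xi, collapses the tensor to a matrix. Our Lemma~\ref{lem:mono} applies their idea to entrywise powers of the tensor. The rest of Algorithm~\ref{algo} can be read as constructing the side information that they assume.

{\em Hardness and noisy parities}: The evidence for the $n^{k/2}$ barrier comes from noisy problems \cite{BM16,BBTV24}, so it does not conflict with our theorems. Restricting a sparse linear system to a subset of its variables, so that Gaussian elimination meets no errors, is an idea of Chen, Shu and Zhou \cite{CSZ25} and of Dao and Jain \cite{DJ24}. We use it in Step 6, where it provides the term $1/(4k-2)$.

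{\em Boolean functions}: Lemma~\ref{lem:parity} adapts the inequality of Bernasconi and Codenotti \cite{BC99} between $\F_2$-degree and Fourier sparsity. Combining real correlations with linear algebra over $\F_2$ goes back at least to the junta learner of Mossel, O'Donnell and Servedio \cite{MOS04}.

\section{Analysis of the Algorithms}

The analysis has two parts: finding a rough estimate (Section~\ref{sec:init}) and making it exact (Section~\ref{sec:refine}). The new ideas are in the first. We state the technical theorems here and prove them in the appendices.

\subsection{Initialization Analysis}\label{sec:init}

\begin{thm}\label{thm:initeven}
Let $T$ be as in Theorem~\ref{thm:even}. From $O(1)$ batches of size $n^{\frac32-\frac1{4k-2}}(\log n)^2$, one can compute in time $n^{O(k)}$ a function $\hf$ such that $\|\hf-f\|_2=o(1)$ with high probability.
\end{thm}

To see the role of positivity, suppose that all rows in $A$ have magnitude $m$ and signs $s(i)$. On $A^k$ we have $f=\sum_\ell\sigma_\ell m_\ell^k\,s_\ell(i_1)\cdots s_\ell(i_k)$. This equals $w$ exactly when all the sign products on the support of $m$ are $+1$, which is a linear condition over $\F_2$. Because $k$ is even, a constant fraction of the tuples satisfy it.

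To see the difficulty, take $\sigma=(1,\frac12)$ and let almost all rows be spread evenly over $\{\pm1\}^2$. Against such rows, a rare row $(\frac12,2)$ produces the same distribution of entries as the row $(1,1)$. It is exposed only when it meets another rare row. Two copies of it can produce the entry $9/4$, which exceeds $w=3/2$. Lemma~\ref{lem:tame} shows that this example is representative: a row that imitates a typical one, but is far from it, must produce an excessive entry when paired with a copy of itself.

\begin{thm}\label{thm:initorth}
Let $T$ and $t$ be as in Theorem~\ref{thm:orth}, and fix $\eta>0$. From three batches of size $n^t(\log n)^2$, one can compute in time $n^{O(k)}$ a function $\hf$ such that $\|\hf-f\|_2\le\eta$ with high probability.
\end{thm}

Here the sample is large enough to cluster {\em all} rows by magnitude, so there are no wrong indices. However, the largest value of $f$ need not give linear equations. We use equations of degree $t$ instead.

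\subsection{Refinement Analysis}\label{sec:refine}

Given an estimate $Y$ of $T$, let $Q$ project onto the left singular vectors of its unfolding that have singular value at least $1/(2\kappa)$. Let $\delta_e$ be the standard basis tensor at position $e$. For a batch $\Lambda$, define
\[
\Pi_Q=Q^{\otimes k}+\sum_{a=1}^kQ^{\otimes(a-1)}\otimes(I-Q)\otimes Q^{\otimes(k-a)},
\qquad R=\frac{n^k}{|\Lambda|}\sum_{e\in\Lambda}\delta_e\delta_e^\top .
\]
The update, which uses only observed entries of $T$, is
\begin{equation}\label{eq:iter}
Y^+=\Pi_Q\big(Y+R(T-Y)\big).
\end{equation}
It is a variant of Riemannian gradient descent \cite{KSV14}. As in the matrix analysis of \cite{WCCL20}, we begin with fresh batches and then reuse a single one.

\begin{thm}\label{thm:refine}
There is a constant $\eta_0>0$ with the following property. Let $T$ satisfy \eqref{eq:model} and be well-conditioned, and let $\|Y_0-T\|_F\le\eta_0$. From $Y_0$ and $O(n\log^3n)$ fresh tuples one can compute iterates, each in time $n^{O(k)}$, that with high probability satisfy $\|Y_j-T\|_F\le2^{-j}$ for all $j\ge1$.
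\end{thm}

\subsection{Proof of Theorems \ref{thm:even} and \ref{thm:orth}}\label{sec:proofmain}

We first produce the batches. Consider giving each ordered tuple an independent $\mathrm{Poisson}(p/k!)$ number of copies. A sorted tuple has at most $k!$ orderings, so the probability $p'$ that any of them gets a copy is at most $p$. We can therefore simulate this process: keep each revealed entry with probability $p'/p$, and draw its copies conditionally on there being at least one. In random order, the copies form a $\mathrm{Poisson}(pn^k/k!)$ number of independent uniform tuples with known values.

With high probability there are at least $pn^k/(2k!)$ of them. This covers the batches of the relevant initialization theorem and those of Theorem~\ref{thm:refine}. Theorem~\ref{thm:initeven} gives Theorem~\ref{thm:even}(a), and Theorem~\ref{thm:refine} then gives (b). Theorem~\ref{thm:initorth} with $\eta=\eta_0$, followed by Theorem~\ref{thm:refine}, gives Theorem~\ref{thm:orth}. \qed

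\subsection{Computational limits and noisy parities}

One might hope that rare rows are only an obstacle to our proof, and that $\widetilde O(n)$ entries suffice in Theorem~\ref{thm:even}(a). The next reduction suggests otherwise.

In {\em $k$-sparse LPN} with noise rate $\eta$ there is a secret $z\in\{\pm1\}^n$. A sample is a uniform tuple in $[n]^k$, together with the sign $z_{i_1}\cdots z_{i_k}$, flipped independently with probability $\eta$.

\begin{propo}\label{prop:lpn}
Fix an even $k\ge4$ and $0<\delta<1/4$. Suppose that a polynomial-time algorithm achieves the guarantee of Theorem~\ref{thm:even}(a) for $r=2$ and $\mu=\kappa=3$ when $pn^k=n^{5/4-\delta}$. Then a polynomial-time algorithm, given $n^{5/4}$ samples of $k$-sparse LPN with noise rate $n^{-1+\delta}$, finds $z$ or $-z$ up to $o(n)$ errors with high probability.
\end{propo}

Sparse LPN with inverse-polynomial noise is a common cryptographic assumption \cite{Ale03,ABW10}. We know of no such algorithm when $k$ is large compared with $1/\delta$; see \cite{CSZ25} for the low-noise regime. If none exists, the best exponent in Theorem~\ref{thm:even}(a) that is valid for all even orders lies in $[5/4,3/2]$. The tensors in the reduction are ill-conditioned, so it says nothing about part (b).

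Positivity also appears to matter. Assign the vectors $s(i)\in\{\pm1\}^{2d-1}$ equally often to the indices, and let $f$ be the majority of the coordinates of $s(i_1)\cdots s(i_k)$. The Fourier expansion of majority shows that this is an orthogonal tensor with $\mu=1$ and $r=4^{d-1}$. No nonzero $\F_2$-polynomial of degree below $d$ vanishes on a level set of majority \cite{DMS06}. The natural linearization therefore has about $n^{1+\log_4r}$ unknowns when $k\ge d$. This suggests that the logarithm in Theorem~\ref{thm:orth} is needed, although it is not a proof.

\subsection{Open Problems and Future Directions}

{\em The exact exponents.} Can the $5/4$ in Proposition~\ref{prop:lpn} be raised to $3/2$? Do $n^{1+o(1)}$ entries suffice for well-conditioned sums of even powers? For signed weights, is the right exponent closer to $\log_4r$ or to $\log_2r$?

{\em Growing rank and non-symmetric tensors.} Our proofs discretize the space of rows, so they require constant rank. They also use symmetry to make the matrices of averages positive semidefinite. We do not know whether either restriction can be removed.

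\appendix

\section{Proof of Theorem \ref{thm:initeven} for Sums of Even Powers}\label{app:even}

Set
\[
\lambda=n^{-1/(2k-1)},\qquad N=n\lambda^{1-k}(\log n)^2 ,
\]
so that $N$ is the batch size. Each step uses a fresh batch. The good guess at a step depends only on $T$ and on the randomness used so far, so later batches are independent of it. There are $O(1)$ steps, each of which succeeds with high probability. We condition on the success of the earlier ones.

The algorithm begins by guessing the weights $\sigma_\ell$ to accuracy $1/\log n$. We write its thresholds in terms of the true weights. This changes them by $o(1)$, and every comparison below has a constant margin.

\subsection{Two technical lemmas}

We use the matrix Bernstein inequality \cite{Tro12} in the following form. Let $X_j$ be independent $d\times d$ matrices with $\|X_j\|\le b$, and suppose that $\sum\E X_jX_j^\top$ and $\sum\E X_j^\top X_j$ have norm at most $v$. Then $\|\sum(X_j-\E X_j)\|=O(\sqrt{v\log d}+b\log d)$ with probability at least $1-1/d$.

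\begin{lemma}[Learning a biased monomial]\label{lem:mono}
Fix a multi-index $\alpha\ne0$ and a constant $c>0$. Suppose the algorithm knows a set $A\subseteq[n]$ with $|A|\ge c\lambda n$ and $|\E_Ax^\alpha|\ge c$. Using one batch and one guess, it finds with high probability a function $g:[n]\to\R$ with $\|g-x^\alpha\|_2=o(1)$.
\end{lemma}

\begin{proof}
Let $q=|\alpha|$. By the multinomial theorem,
\[
M_{ij}:=\frac1n\,\E_{a\in A^{k-2}}f(i,j,a)^q
=\frac1n\sum_{|\alpha'|=q}\binom q{\alpha'}\sigma^{\alpha'}\big(\E_Ax^{\alpha'}\big)^{k-2}x^{\alpha'}(i)\,x^{\alpha'}(j).
\]
Every coefficient is nonnegative, because $k$ is even and the weights are positive. So $M$ has rank at most $r^q$, and $M\succeq c'x^\alpha(x^\alpha)^\top/n$ for a constant $c'>0$.

Put $D=(N/n)(|A|/n)^{k-2}=\Omega(\lambda^{-1})$. Form $\widehat M$ by adding $f(i,j,a)^q/D$ to position $(i,j)$ for each sampled tuple $(i,j,a)$ with $a\in A^{k-2}$. Then $\E\widehat M=M$. Bernstein's inequality applies with $b,v=O(1/D)$ and gives $\|\widehat M-M\|=o(1)$.

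Let $Q$ project onto the top $r^q$ left singular vectors of $\widehat M$. Then $\|(I-Q)M\|\le2\|\widehat M-M\|$, and hence
\[
c'\,\|(I-Q)x^\alpha\|_2^2\le\|(I-Q)M(I-Q)\|=o(1).
\]
The function $Qx^\alpha$ has bounded norm and lies in a known space of bounded dimension. Guess its coordinates in an orthonormal basis to accuracy $1/\log n$.
\end{proof}

A {\em box} is a product set $\cB=A_1\times\dots\times A_k\subseteq[n]^k$. Let $\cV_t(\cB)$ be the $\F_2$-span of the functions $\cB\to\F_2$ that depend on at most $t$ coordinates.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $d=\dim\cV_t(\cB)$, and draw at least $2d\lceil(k+1)\log_2n\rceil$ independent uniform points of $\cB$. With probability at least $1-1/n$, no nonzero element of $\cV_t(\cB)$ vanishes on all of them.
\end{lemma}

\begin{proof}
Identify a point with its evaluation functional on $\cV_t(\cB)$. Among $2d$ points, those that lie outside the span of the others are linearly independent, so there are at most $d$ of them. By exchangeability, a uniform point lies outside the span of $2d-1$ independent uniform points with probability at most $1/2$.

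Permutations of the sides act transitively on $\cB$ and preserve $\cV_t(\cB)$. So the same bound holds for each fixed point. Splitting the sample into groups, we see that a fixed point lies outside its span with probability at most $n^{-k-1}$. A union bound over $\cB$ finishes the proof.
\end{proof}

\subsection{Magnitudes and the choice of a class}

Apply Lemma~\ref{lem:mono} to each $x_\ell^2$ with $A=[n]$, clip to $[0,\mu^2]$, and take square roots. This gives vectors $\hm(i)\in[0,\mu]^r$ with $\|\hm(i)-|x(i)|\|_\infty=o(1)$ for all but $o(n)$ indices. Call these indices {\em accurate}.

Fix a target $\ell_0\in[r]$. Our goal is to estimate $x_{\ell_0}$. Define scales
\[
\theta_0=\tfrac12,\qquad\theta_{j+1}=c_0\,\theta_j^{10k+r},\qquad\delta=\theta_{r+1},
\]
where $c_0>0$ is small enough in terms of $k,r,\mu,\kappa$.

Since $\|x_\ell\|_2=1$ and $|x_\ell|\le\mu$,
\begin{equation}\label{eq:mass}
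|x_\ell(i)|\ge3/4\quad\text{for at least }7n/(16\mu^2)\text{ indices }i,\quad\text{for each }\ell .
\end{equation}
So some point $m'$ of a fixed finite grid in $[0,\mu]^r$ has $m'_{\ell_0}\ge1/2$ and is within $\delta/4$ of $|x(i)|$ for $\Omega(n)$ indices. Guess $m'$, and put $A_0=\{i:\|\hm(i)-m'\|_\infty\le\delta/2\}$. Then $|A_0|=\Omega(n)$.

One of the intervals $[\theta_{j+1},\theta_j)$, $0\le j\le r$, contains no coordinate of $m'$. Call it $[\tau,\theta)$. Let $L=\{\ell:m'_\ell\ge\theta\}$, which contains $\ell_0$. Let $m$ equal $m'$ on $L$ and $0$ elsewhere. Then $\|\hm(i)-m\|_\infty\le2\tau$ for every $i\in A_0$, and $\||x(i)|-m\|_\infty\le2\tau$ for every accurate $i\in A_0$. Put
\[
w=\sum_\ell\sigma_\ell m_\ell^k,\qquad\Delta=\theta^k/\kappa,\qquad\rho=\tau^{1/8}\theta^{-k/4},\qquad\gamma=2^{-r}/10 .
\]
The constants implied in $O(\tau)$, $O(\rho)$ and $O(\rho^2)$ below do not depend on $c_0$. Since $\tau=c_0\theta^{10k+r}$, we can choose $c_0$ so that each such error term satisfies
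\begin{equation}\label{eq:scales}
O(\tau)\le\min\{\sqrt\tau/4,\ \gamma\theta^r/4\},\qquad \sqrt\tau\le\Delta/10,\qquad O(\rho)\le\Delta/10 .
\end{equation}

Let $s(i)\in\{\pm1\}^L$ be the sign vector of $x(i)$ on $L$, with $\mathrm{sign}(0)=1$. For $s\in\{\pm1\}^L$, the vector $ms\in\R^r$ is understood to vanish outside $L$.

\begin{lemma}\label{lem:class}
Using at most $r$ batches, the algorithm finds a set $A\subseteq A_0$ of size $\Omega(n)$, and the size of a coset $\cC$ of a subgroup of $\{\pm1\}^L$, with the following properties. Call $i\in A$ {\em regular} if it is accurate and $s(i)\in\cC$.
\begin{itemize}
\item[(i)] All but $o(n)$ indices of $A$ are regular.
\item[(ii)] Let $j_2,\dots,j_k$ be independent and uniform in $A$. For each $s\in\cC$, the probability that all are regular and $s(j_2)\cdots s(j_k)=s$ lies between $0.8/|\cC|$ and $1.2/|\cC|$.
\end{itemize}
\end{lemma}

\begin{proof}
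For $J\subseteq L$, let $\chi_J(s)=\prod_{\ell\in J}s_\ell$. We maintain a set $A$ and a group $\cJ$ of subsets of $L$ under symmetric difference. The invariant is that, for each $J\in\cJ$, $\chi_J(s(i))$ equals a constant $c_J$ for all but $o(n)$ indices $i\in A$. Start with $A=A_0$ and $\cJ=\{\emptyset\}$.

Suppose that $|\E_{i\in A}\chi_J(s(i))|>\gamma$ for some $J\notin\cJ$, and guess this $J$. On accurate indices of $A$, the monomial $\prod_{\ell\in J}x_\ell(i)$ equals $\chi_J(s(i))\prod_{\ell\in J}m_\ell+O(\tau)$. By \eqref{eq:scales}, its mean on $A$ has absolute value at least $\gamma\theta^r/2$. So Lemma~\ref{lem:mono} estimates it. Its absolute value on accurate indices is bounded below, so the sign of the estimate equals $\chi_J(s(i))$ for all but $o(n)$ indices of $A$. Split $A$ by this sign, keep the larger part, and add $J$ to the generators of $\cJ$. After at most $r$ rounds no such $J$ remains. The number of rounds is guessed too.

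Let $\cC=\{s:\chi_J(s)=c_J\text{ for all }J\in\cJ\}$. Then (i) holds and $|\cC|=2^{|L|}/|\cJ|$. By Fourier inversion,
\[
\mathbb P\big(s(j_2)\cdots s(j_k)=s\big)=2^{-|L|}\sum_{J\subseteq L}\big(\E_{i\in A}\chi_J(s(i))\big)^{k-1}\chi_J(s).
\]
For $s\in\cC$, each $J\in\cJ$ contributes $c_J^k+o(1)=1+o(1)$ to the sum. The other terms change the probability by at most $\gamma\le0.1/|\cC|$. Together with (i), this gives (ii).
\end{proof}

Since $k-1$ is odd, a product of $k-1$ elements of $\cC$ lies in $\cC$.

\subsection{The frequency test}

For any $i\in A$ and $s\in\cC$, define
\[
F_i(s)=\sum_{\ell\in L}\sigma_\ell\,m_\ell^{k-1}s_\ell\,x_\ell(i).
\]
All rows are bounded. Hence, whatever the row of $i$ is,
\begin{equation}\label{eq:approx}
\max_{2\le a\le k}\|x(j_a)-ms_a\|_\infty\le\zeta
\quad\Longrightarrow\quad f(i,j_2,\dots,j_k)=F_i(s_2\cdots s_k)+O(\zeta)
\end{equation}
for sign vectors $s_2,\dots,s_k\in\cC$. For regular $j_a$, this applies with $s_a=s(j_a)$ and $\zeta=2\tau$.

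Take a fresh batch. Say that $i\in A$ {\em passes} if, among the sampled tuples in $\{i\}\times A^{k-1}$,
\begin{itemize}
\item the fraction with $f\ge w-\sqrt\tau$ is at least $0.5/|\cC|$, and
\item the fraction with $f\ge w-\Delta$ is at most $1.4/|\cC|$.
\end{itemize}

\begin{lemma}\label{lem:test}
With high probability every regular index passes, and every passing index $i$ has a {\em label} $s^*(i)\in\cC$ such that
\begin{equation}\label{eq:label}
F_i(s^*(i))\ge w-2\sqrt\tau,\qquad F_i(s)<w-2\Delta/3\quad\text{for all }s\in\cC\setminus\{s^*(i)\}.
\end{equation}
For regular $i$, the label is $s(i)$.
\end{lemma}

\begin{proof}
Each $i$ has $\Omega(N/n)=n^{\Omega(1)}$ such tuples. By Hoeffding's inequality and a union bound, all the fractions are within $o(1)$ of the corresponding probabilities.

Let $i$ be regular. Then $F_i(s(i))=w+O(\tau)$. Changing a sign in $L$ loses at least $2\theta^k/\kappa$, so $F_i(s)\le w-2\Delta+O(\tau)$ for $s\ne s(i)$. By \eqref{eq:approx}, a tuple with regular partners reaches either threshold exactly when the product of their signs is $s(i)$. Lemma~\ref{lem:class} shows that $i$ passes.

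Now let $i$ be any passing index. By the first condition, some tuple with regular partners reaches the first threshold. Let $s^*(i)$ be the product of their signs. Then \eqref{eq:approx} gives the first inequality of \eqref{eq:label}. If another $s\in\cC$ had $F_i(s)\ge w-2\Delta/3$, then all regular partners with sign product $s$ or $s^*(i)$ would reach the second threshold. They have probability at least $1.6/|\cC|$, which contradicts the second condition.
\end{proof}

The label of an irregular index need not have anything to do with its true signs. We use only that it is unique.

\subsection{Deleting excessive entries}

For the analysis, choose $r+1$ {\em reference rows} $b\in[-\mu,\mu]^r$. Each comes with a set $G_b$ of $\Omega(n)$ accurate indices $j$ satisfying $\|x(j)-b\|_\infty\le2\tau$.
\begin{itemize}
\item Take $b^{(0)}=ms^0$, where $s^0$ is the most common sign vector among regular indices. Let $G_{b^{(0)}}$ be the set of regular indices with that sign vector.
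\item For each $\ell\in[r]$, take $b^{(\ell)}$ with $|b^{(\ell)}_\ell|\ge1/2$. It exists by \eqref{eq:mass} and the pigeonhole principle.
\end{itemize}
Call $i\in A$ {\em wild} if, for some reference row $b$,
\begin{equation}\label{eq:wild}
\sum_\ell\sigma_\ell\big(x_\ell(i)^2-m_\ell^2\big)\,b_\ell^{k-2}>\sqrt\tau .
\end{equation}

\begin{lemma}\label{lem:tame}
If $i$ passes and is not wild, then $\|x(i)-ms^*(i)\|_\infty=O(\rho)$.
\end{lemma}

\begin{proof}
Write $x=x(i)$ and $s^*=s^*(i)$. Since \eqref{eq:wild} fails for $b^{(0)}$, we have $\sum_{\ell\in L}\sigma_\ell m_\ell^{k-2}x_\ell^2\le w+\sqrt\tau$. With \eqref{eq:label}, this gives
\[
\sum_{\ell\in L}\sigma_\ell m_\ell^{k-2}(x_\ell-m_\ell s^*_\ell)^2
=\sum_{\ell\in L}\sigma_\ell m_\ell^{k-2}x_\ell^2-2F_i(s^*)+w\le5\sqrt\tau .
\]
Hence $|x_\ell-m_\ell s^*_\ell|=O(\tau^{1/4}\theta^{-k/2})=O(\rho^2)$ for $\ell\in L$.

Now let $\ell\notin L$, and use that \eqref{eq:wild} fails for $b^{(\ell)}$. The terms indexed by $L$ are $O(\rho^2)$, and all the other terms are nonnegative. So $\sigma_\ell x_\ell^2\,2^{2-k}\le\sqrt\tau+O(\rho^2)$. Since $\sqrt\tau\le\rho^2$, we get $|x_\ell|=O(\rho)$.
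\end{proof}

Call a tuple in $[n]^k$ {\em excessive} if
\[
f(i_1,\dots,i_k)>\sum_\ell\sigma_\ell\,\hm_\ell(i_1)\cdots\hm_\ell(i_k)+\tau .
\]
The algorithm reads a fresh batch in order. On meeting an excessive tuple none of whose indices has been deleted, it deletes all of them.

\begin{lemma}\label{lem:delete}
Only $o(n)$ indices are deleted. With high probability, $O(\beta n)$ wild indices remain, where $\beta=\lambda^{k-1}(\log n)^{-3/2}$.
\end{lemma}

\begin{proof}
A tuple of accurate indices is not excessive. So each deletion removes a new inaccurate index, and at most $k\cdot o(n)$ indices are deleted. In particular, every $G_b$ retains $\Omega(n)$ members throughout.

Partition the wild indices into $O(1)$ groups, so that the members of a group satisfy \eqref{eq:wild} for the same $b$ and have rows within $\tau$ of each other. Fix a group $I$ and a tuple in $I\times I\times G_b^{k-2}$ with first index $i$. Its value is
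\[
\sum_\ell\sigma_\ell x_\ell(i)^2b_\ell^{k-2}+O(\tau).
\]
Since $k-2$ is even, its threshold is $\sum_\ell\sigma_\ell m_\ell^2b_\ell^{k-2}+O(\tau)$. By \eqref{eq:wild} and \eqref{eq:scales}, the tuple is excessive.

Thus, while $v$ members of $I$ remain, each new tuple deletes at least one of them with conditional probability $\Omega(v^2/n^2)$. In an unlimited stream, the expected number of tuples read before fewer than $\beta n$ members remain is at most
\[
\sum_{v\ge\beta n}O(n^2/v^2)=O(n/\beta)=O\big(N/\sqrt{\log n}\big).
\]
By Markov's inequality, a batch of size $N$ is enough for every group with high probability.
\end{proof}

\subsection{Gaussian elimination and conclusion}

Form $S$ by keeping each passing, undeleted index of $A$ independently with probability $\lambda$. Put $S_0=S\cap G_{b^{(0)}}$. By Chernoff's and Markov's inequalities, the following hold with high probability:
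\begin{itemize}
\item $|S|=O(\lambda n)$ and $|S_0|=\Omega(\lambda n)$;
\item $S$ contains $o(\lambda n)$ irregular indices;
\item $S$ contains at most $\beta\lambda n(\log n)^{1/4}$ wild indices.
\end{itemize}
Take a fresh batch. {\em Accept} each of its tuples that lies in $S^k$ and has $f\ge w-\Delta/3$. Consider the following system in the unknown $\varphi:S\to\F_2$:
\begin{equation}\label{eq:system}
\varphi(i_1)+\dots+\varphi(i_k)=0\qquad\text{for every accepted }(i_1,\dots,i_k).
\end{equation}
Declare two indices {\em equivalent} if every solution takes the same value on both. The equivalence classes can be read from a basis of the solution space.

{\em Equivalent indices have equal labels.} The expected number of sampled tuples in $S^k$ that have wild indices in two or more positions is
\[
O\big(N\lambda^k\beta^2(\log n)^{1/2}\big)=O\big(n\lambda^{2k-1}(\log n)^{-1/2}\big)=o(1).
\]
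So with high probability there are none. Take an accepted tuple. Since $f$ is symmetric, we may assume that $i_2,\dots,i_k$ are not wild. Lemma~\ref{lem:tame}, \eqref{eq:approx} and \eqref{eq:scales} give
\[
F_{i_1}\big(s^*(i_2)\cdots s^*(i_k)\big)\ge w-\Delta/3-O(\rho)>w-2\Delta/3 .
\]
By \eqref{eq:label}, $s^*(i_2)\cdots s^*(i_k)=s^*(i_1)$. This holds even if $i_1$ is wild. Hence every coordinate of $s^*$, written additively, solves \eqref{eq:system}.

{\em All indices of $S_0$ are equivalent.} Since $k$ is even, $f=w+O(\tau)$ on $S_0^k$, so every sampled tuple there is accepted. With high probability there are $\Omega(N\lambda^k)=\Omega(\lambda n\log^2n)$ of them, while $\dim\cV_1(S_0^k)=O(\lambda n)$. By Lemma~\ref{lem:interp}, every solution of \eqref{eq:system} satisfies $\varphi(i_1)+\dots+\varphi(i_k)=0$ on all of $S_0^k$. Changing one coordinate shows that $\varphi$ is constant on $S_0$.

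Guess the class $S_1$ containing $S_0$, among the $O(\log n)$ classes of size at least $\lambda n/\log n$. All but an $o(1)$ fraction of $S_1$ is regular, and its regular members have $s(i)=s^*(i)=s^0$. Therefore
\[
|\E_{S_1}x_{\ell_0}|\ge m_{\ell_0}-2\tau-o(1)\ge1/4 .
\]
Lemma~\ref{lem:mono}, applied with the set $S_1$, now estimates $x_{\ell_0}$ on all of $[n]$ with error $o(1)$.

Do this for every $\ell_0$, and clip the estimates to $[-\mu,\mu]$. With the guessed weights, they define a function $\hf$. Replacing one factor at a time shows that $\|\hf-f\|_2=o(1)$. We have used $O(1)$ batches and $O(1)$ guesses, so the selection step of Section~\ref{sec:algo} completes the proof. \qed

\section{Proof of Theorem \ref{thm:initorth} for Orthogonal Tensors}

A {\em sign product} on a box is a function $\psi_1(i_1)\cdots\psi_k(i_k)$, where each $\psi_a$ takes values in $\{\pm1\}$.

\begin{lemma}\label{lem:parity}
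Let $g:\cB\to\mathbb Z$ be a real linear combination of fewer than $2^{t+1}$ sign products. Then $g\bmod2$ belongs to $\cV_t(\cB)$.
\end{lemma}

\begin{proof}
Fix a base point of $\cB$. For $e\in\cB$ and $I\subseteq[k]$, let $e^I$ agree with $e$ on $I$ and with the base point elsewhere. Put $g_J(e)=\sum_{I\subseteq J}g(e^I)$. This function depends only on the coordinates in $J$, and
\[
\sum_{J\subseteq[k]}g_J(e)=\sum_{I\subseteq[k]}2^{k-|I|}g(e^I)\equiv g(e)\pmod2 .
\]
As a function of $I\subseteq J$, a sign product evaluated at $e^I$ is, up to sign, a character of the cube $\{0,1\}^J$. If $|J|>t$, some character does not occur in $g$, and $I\mapsto g(e^I)$ is orthogonal to it. Thus $\sum_{I\subseteq J}\pm g(e^I)=0$ for some choice of signs, and $g_J(e)$ is even.
\end{proof}

Since $\eta$ is arbitrary, it suffices to produce one candidate with error $O(\eta)$. The third batch is used for selection.

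{\bf Clustering the magnitudes.} By orthonormality,
\[
K(i,j):=\E_{a\in[n]^{k-2}}f(i,j,a)^2=\sum_\ell\sigma_\ell^2\,x_\ell(i)^2x_\ell(j)^2 .
\]
Since $t\ge2$, with high probability every pair $(i,j)$, including those with $i=j$, begins $\Omega(\log^2n)$ tuples of the first batch. By Hoeffding's inequality we learn every $K(i,j)$ to within $o(1)$. So we learn, to the same accuracy, all the squared distances
\[
K(i,i)+K(j,j)-2K(i,j)=\sum_\ell\sigma_\ell^2\big(x_\ell(i)^2-x_\ell(j)^2\big)^2 .
\]
Let $\delta>0$ be a small constant, fixed below. Repeatedly choose an unassigned index as a center, and assign to it all unassigned indices at estimated squared distance at most $\delta^4/(2\kappa^2)$. The centers correspond to separated points of a bounded subset of $\R^r$, so this produces $O(1)$ {\em cells}. Every index has magnitudes within $\delta$ of those of its center.

{\bf Rounding.} On a product of $k$ cells we have
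\[
f=\sum_\ell w_\ell\chi_\ell+O(\delta),\qquad\chi_\ell(i_1,\dots,i_k)=\prod_a\mathrm{sign}\,x_\ell(i_a),
\]
where the numbers $w_\ell$ depend only on the cells. Let $M=\lceil1/\eta\rceil$. Apply Dirichlet's simultaneous approximation theorem to the numbers $Mw_\ell$. It gives an integer $q\in[M,(8r)^rM]$ and integers $h_\ell$ with $|qw_\ell-h_\ell|\le1/(8r)$.

The bound on $q$ does not depend on $\delta$, so we can fix $\delta$ small enough that $q\cdot O(\delta)\le1/4$. Then the integer nearest to $qf$ is exactly
\[
h=\sum_\ell h_\ell\chi_\ell
\]
at {\em every} point of this product of cells. Guess $q$ for each of the $O(1)$ products. Each sample then reveals a value of $h$, and $|f-h/q|\le\eta$.

{\bf Learning the digits.} Two indices have the same {\em type} if they share a cell and a sign vector. There are $O(1)$ types. Choose a constant $\zeta>0$ such that the types of size below $\zeta n$ contain at most $\eta^2n$ indices in total.

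Call a box {\em large} if each side is a union of types within one cell and has size at least $\zeta n$. There are $O(1)$ large boxes, and they are determined before the second batch is drawn. With high probability each receives $\Omega(n^t\log^2n)$ tuples of that batch. Since $\dim\cV_t=O(n^t)$, the conclusion of Lemma~\ref{lem:interp} holds for all of them at once.

Suppose we know a large box $\cB$ and an integer $c$ with $h\equiv c\pmod{2^j}$ on $\cB$. Initially $j=c=0$, and $\cB$ is any large product of cells. The function $g=(h-c)/2^j$ is integer-valued and is a combination of at most $r+1<2^{t+1}$ sign products. By Lemma~\ref{lem:parity}, $g\bmod2$ lies in $\cV_t(\cB)$. So Gaussian elimination on the samples recovers it on all of $\cB$.

Split each side of $\cB$ by grouping the indices whose slices of $g\bmod2$ are identical. Indices of the same type stay together, because $h$ depends only on types. On each resulting sub-box $g\bmod2$ is constant, as one sees by changing one coordinate at a time. Hence $h$ is constant modulo $2^{j+1}$ there, with a known residue. Discard the sub-boxes that have a side smaller than $\zeta n$, and repeat on the others.

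Since $|h|\le qB+1$, a bounded number of rounds determines $h$ on every surviving box. Set $\hf=h/q$ on these boxes and $\hf=0$ elsewhere. A tuple is discarded only if one of its indices has a type of size below $\zeta n$. Therefore $\|\hf-f\|_2^2\le\eta^2+kB^2\eta^2$. \qed

\section{Proof of Theorem \ref{thm:refine} for the Refinement}

Let $P$ project onto the column space of the unfolding $T_{(1)}$. Let $E=T-Y$ and $\eta=\|E\|_F<1/(2\kappa)$. By Weyl's inequality, $Q$ and $P$ have the same rank, and $\|(I-Q)T_{(1)}\|\le2\eta$. Hence $\|Q-P\|=\|(I-Q)P\|\le2\kappa\eta$.

The operator $\Pi_Q$ is an orthogonal projection. Its complement is the sum of the tensor products of $Q$ and $I-Q$ that contain at least two factors $I-Q$. Since $T=P^{\otimes k}T$,
\begin{equation}\label{eq:proj}
\|\Pi_Q-\Pi_P\|=O(\eta),\qquad\|(I-\Pi_Q)T\|_F=O(\eta^2).
\end{equation}
The update \eqref{eq:iter} satisfies
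\begin{equation}\label{eq:error}
Y^+-T=\Pi_Q(R-I)E-(I-\Pi_Q)T .
\end{equation}
All batches below have size $n\log^2n$.

{\bf First phase.} Before each step, clip the entries of $Y$ to $[-Bn^{-k/2},Bn^{-k/2}]$. This does not increase the error. Since $Q\preceq4\kappa^2Y_{(1)}Y_{(1)}^\top$, we then have $Q_{ii}=O(1/n)$ for all $i$. It follows that $\|\Pi_Q\delta_e\|_F^2=O(n^{1-k})$ for all $e$. For a fresh batch, $\E R=I$ and
\[
\E\|\Pi_Q(R-I)E\|_F^2\le\frac{n^k}{|\Lambda|}\sum_{e\in[n]^k}E_e^2\,\|\Pi_Q\delta_e\|_F^2=O\Big(\frac{\eta^2}{\log^2n}\Big).
\]
If $\eta_0$ is small enough, then \eqref{eq:proj}, \eqref{eq:error} and Markov's inequality show that the error halves with probability $1-O(\log^{-2}n)$. After $O(\log n)$ steps it is at most $n^{-5k}$ with high probability. Call the result $Y_1$.

{\bf Second phase.} Fix one more batch and iterate without clipping. As above, $\|\Pi_P\delta_e\|_F^2=O(n^{1-k})$. Bernstein's inequality with $b,v=O(\log^{-2}n)$ gives
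\[
\|\Pi_P(R-I)\Pi_P\|\le1/4
\]
with high probability. We also always have $\|R-I\|\le n^k$. The rest is deterministic.

Suppose that, for some $a\le n^{-3k}$,
\begin{equation}\label{eq:inv}
\|E\|_F\le a,\qquad\|(I-\Pi_P)E\|_F\le n^{-2k}a .
\end{equation}
This holds for $Y_1$ with $a=n^{-3k}$. Put $E^+=T-Y^+$. By \eqref{eq:proj} and \eqref{eq:error},
\[
\|E^+\|_F\le a/4+n^{-k}a+O(n^ka^2)\le a/2 .
\]
Since $\Pi_QY^+=Y^+$, we have
\[
(I-\Pi_P)E^+=(\Pi_Q-\Pi_P)E^++(I-\Pi_Q)T,
\]
whose norm is $O(a^2)\le n^{-2k}a/2$. So \eqref{eq:inv} holds for $E^+$ with $a/2$ in place of $a$. The theorem follows by induction. \qed

\section{Proof of Proposition \ref{prop:lpn}}

We use the Chen--Stein bound \cite[Theorem 3]{AGG89}. Suppose that each indicator $X_\alpha$ is independent of the family of indicators outside a neighborhood $N_\alpha\ni\alpha$. Then $(X_\alpha)$ is within total variation distance $O(b_1+b_2)$ of independent indicators with the same means, where
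\[
b_1=\sum_\alpha\sum_{\alpha'\in N_\alpha}\E X_\alpha\,\E X_{\alpha'},\qquad
b_2=\sum_\alpha\sum_{\alpha'\in N_\alpha\setminus\{\alpha\}}\E X_\alpha X_{\alpha'} .
\]
Let $\eta=n^{-1+\delta}$ and $D=n^{1/4-\delta}$.

{\bf The reduction.} Take a Poisson number of LPN samples, with mean $-n^k\log(1-p)=O(nD)$. Keep each with probability one over the number of orderings of its tuple, and discard duplicates. Each sorted tuple is then present independently with probability $p$. Multiply each label by $3$ independently with probability $\eta$, and give the result to the completion algorithm.

{\bf A rank-two tensor that explains the input.} Choose $\beta=\Theta(\sqrt\eta)$ such that $\frac12\binom k2\beta^2(1-\beta)^{k-2}=\eta$. Let the $\xi_i$ be independent, equal to $+1$ and to $-1$ with probability $\beta/2$ each, and equal to $0$ otherwise. They are independent of the revealed set. Define
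\[
v_\pm(i)=z_i(1\pm\sqrt2\,\xi_i),\qquad f=\tfrac12\big(v_+^{\otimes k}+v_-^{\otimes k}\big).
\]
With high probability $\|v_\pm-z\|_2=o(1)$. Then $n^{-k/2}f$ satisfies \eqref{eq:model} with $r=2$, $\mu=\kappa=3$ and positive weights, and $\|f-z^{\otimes k}\|_2=o(1)$.

If $\xi$ is nonzero in at most one position of a tuple, then $f=z_{i_1}\cdots z_{i_k}$ there. If it is nonzero in exactly two positions, with indices $i$ and $j$, this product is multiplied by $1+2\xi_i\xi_j\in\{-1,3\}$.

The expected number of revealed tuples with a repeated index is $O(D)$. Since $D\beta=o(1)$, with high probability none of them is altered in either model. Among the other revealed tuples, the expected number with three or more nonzero positions is $O(nD\beta^3)=o(1)$.

To each revealed tuple with distinct indices, attach two indicators. The first records that $\xi$ has exactly two nonzero positions with opposite signs, and the second that it has exactly two with equal signs. Each has mean $\eta$. Let the neighborhoods consist of the indicators of intersecting tuples. In expectation, $O(nD^2)$ pairs of revealed tuples share exactly one index, and $O(D^2)$ pairs share more. Averaging over the revealed set,
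\[
\E(b_1+b_2)=O\big(nD^2\beta^3+D^2\beta^2\big)=O(n^{-\delta/2}).
\]
So, up to total variation $o(1)$, the revealed entries of $f$ are parities of $z$ that are flipped and tripled independently at rate $\eta$. This is the input produced by the reduction.

The algorithm therefore returns $\hf$ with $\|\hf-z^{\otimes k}\|_2=o(1)$ with high probability. The top left singular vector of its unfolding is within $o(1)$ of $\pm z/\sqrt n$. Its signs agree with $z$ or with $-z$ at all but $o(n)$ indices. \qed

\end{document}
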